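# Limits of DiffOP: Worst-Case Accuracy and Sample Complexity of Policy Learning with Truncated Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Controllers trained on physical systems often explore with bounded noise. DiffOP (Bian, Feng, and Shi 2024) adds truncated Gaussian noise to the solution of an optimal control problem. Its convergence theorem asserts that the expected cost $C$ reaches $\|\nabla C\|^2\le\epsilon$ in $O(1/\epsilon)$ iterations. We show that this assertion is false for small $\epsilon$, and we determine what can be achieved instead.

Suppose that episodes have $T$ steps, actions have $m$ coordinates, and total costs lie in $[0,M_L]$. Suppose also that the planner has sensitivity at most $M_1$ and finite second-order sensitivity, and that the noise density equals $b$ at the truncation point. In the worst case over such planners and plants, no algorithm with a finite budget can guarantee a gradient norm below
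$$F=M_LM_1T\sqrt m\,b .$$
DiffOP with small steps, large batches and a randomized output approaches this floor, so the constant is exact.

Below the floor, one can still get within distance $\delta$ of an $\epsilon$-stationary point that costs no more than the initial policy. With $d\ge16\log(4m)$ parameters, small $\epsilon$ and sufficiently small $\delta$, this takes $\widetilde\Theta(dmTbM_1M_L^2/(\delta\epsilon))$ on-policy trajectories. The upper bound needs only a Lipschitz planner, so it allows active-set changes, but its computation is exponential in $d$. The lower bound uses noisy costs and a planner whose second-order sensitivity depends on $\delta$.

## 1 Introduction

Optimization-based policies, such as model predictive control (MPC), choose actions by solving a planning problem. Their cost and dynamics models can be tuned for closed-loop performance by reinforcement learning. Tuning requires exploration, and on physical equipment it is desirable to keep each exploratory action close to the planned one.

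Bian, Feng, and Shi (2024) combine these ideas in DiffOP. They perturb the planned action with truncated Gaussian noise, differentiate through the planner, and apply REINFORCE. Under bounded sensitivity and bounded cost, their Theorem 1 states an $O(1/\epsilon)$ iteration bound for $\|\nabla C\|^2\le\epsilon$. They ask for better sample complexity and for guarantees that survive changes of the planner's active set.

Truncation has an effect that this analysis omits. The support of the action distribution moves with the parameters, so the gradient contains a boundary term. One might hope that a corrected estimator would restore the theorem. We show that no algorithm can restore it.

Our contributions are the following.

- **An exact accuracy floor.** Over planners with bounded first-order and finite second-order sensitivity, no learner can guarantee a gradient norm below $F$, even if it may apply arbitrary actions. A planner that is linear in one parameter already forces $F/2$ (Theorem 1). The DiffOP recursion with a randomized output approaches $F$ (Theorem 2).
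- **An algorithm below the floor.** For any Lipschitz planner and $\epsilon\le F^2$, an on-policy method gets within $\delta$ of an $\epsilon$-stationary point that is no worse than the initial policy. It uses $\widetilde O(d/(\delta\epsilon)+d/\epsilon^{3/2})$ trajectories and computation exponential in $d$ (Theorem 3).
- **A matching lower bound.** For small $\epsilon$, sufficiently small $\delta$ and $d\ge16\log(4m)$, this trajectory bound is optimal in all its parameters up to logarithms. The lower bound allows noisy costs and any finite second-order sensitivity. The factor $1/(\delta\epsilon)$ is necessary even for the fixed linear planner (Theorem 4).

## 2 Related Work

**Learning optimization-based policies.** Amos et al. (2018) differentiate through MPC, and Gros and Zanon (2020) tune it by reinforcement learning. Zuliani, Balta, and Lygeros (2026) analyze MPC tuning combined with system identification. We study the model-free setting of DiffOP, which is the closest earlier work.

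**Complexity of policy gradients.** With $\epsilon$ bounding the squared gradient norm, variance reduction achieves $O(\epsilon^{-3/2})$ trajectories for regular policies with a common support (Xu, Gao, and Gu 2020; Paczolay et al. 2026). Paczolay et al. also prove lower bounds in a black-box model that hides states and actions. They note that these do not directly apply when trajectories are observed. The lower bound of Cesani, Papini, and Restelli (2026) concerns the optimality gap. Our lower bounds concern stationarity, with a known planner and fully observed trajectories.

**Moving supports.** Boundary terms in likelihood-ratio estimators are known in simulation; see, for example, Ren (2024). Densities with jumps are a classical nonregular statistical model (Ibragimov and Has'minskii 1981). For smooth objectives, stochastic gradient descent converges up to its bias (Ajalloeian and Stich 2020). Our objective need not be smooth, and we show that the size of the bias is a limit for every algorithm.

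**Nonsmooth stationarity.** Zhang et al. (2020) show that stationary points of Lipschitz functions can be hidden from a local oracle. Kornowski and Shamir (2021) show that even getting near one takes exponentially many local queries. Kornowski (2026) settles the first-order complexity of the weaker Goldstein criterion.

We borrow two ideas from the first two papers: hiding a narrow transition, and cutting a channel into a cone. Here both must be realized by a plant under a known planner. Our accumulating penalties follow Ekeland (1974), Borwein and Preiss (1987), and the recursive regularization of Allen-Zhu (2018) and Foster et al. (2019). Our sampling scheme uses an envelope bound in the spirit of coverability (Xie et al. 2023).

## 3 Optimization-Based Policies with Truncated Exploration

### 3.1 The Control Policy

A *planner* solves an $H$-step optimal control problem with parameters $\theta\in\mathbb R^d$, and its first $h$ actions are used before it replans. We write $u_t^\star(\theta)\in\mathbb R^m$ for the action planned for time $t\in\{0,\dots,T-1\}$. It is a known function of $\theta$ and of the history up to the state $x_t$. This notation covers every $H$ and $h$.

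The policy $\pi_\theta$ applies $u_t=u_t^\star(\theta)+\xi_t$. All noise coordinates are independent, with density
$$p(z)\propto e^{-z^2/(2\sigma^2)}\,\mathbf 1\{|z|\le r\},\qquad r=\beta\sigma^2 .$$
We put $p_0=p(0)$ and $b=p(r)=p_0e^{-\beta^2\sigma^2/2}$.

### 3.2 The Policy Learning Problem

An unknown *plant* specifies the initial distribution, the transitions and the total cost $L$. Transitions and costs may be random. Let $P_\theta$ be the trajectory law under $\pi_\theta$, and let $C(\theta)=\mathbb E_\theta L$.

**Assumption 1 (First-order sensitivity).** For every time and history, $\theta\mapsto u_t^\star(\theta)$ is $M_1$-Lipschitz.

**Assumption 2 (Second-order sensitivity).** These maps are differentiable, and their Jacobians are $M_2$-Lipschitz in operator norm.

**Assumption 3 (Bounded cost).** $0\le L\le M_L$.

A learner knows the planner, the noise law and these constants. It observes all states, actions and costs. An *on-policy* learner chooses a parameter $\theta$ before each episode and runs $\pi_\theta$. An *unrestricted* learner may apply any actions.

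We write $\mathbb B(\theta,\rho)$ for a closed Euclidean ball, and define
$$F=M_LM_1T\sqrt m\,b,\qquad L_0=2M_LM_1mT(2p_0+\beta),\qquad \rho_0=M_L/L_0 .$$

**Remark 1.** The word "clipped" appears in the sampling equation of Bian, Feng, and Shi (2024). Their text and proofs use the renormalized density above, and we follow these. Every planner in our lower bounds has $H=h=1$ and minimizes $\|u-g(x;\theta)\|^2$ for a smooth $g$. Every initial distribution has finite support. The examples therefore also meet their conditions on strong convexity, planner smoothness and initial states.

## 4 Algorithms

### 4.1 The DiffOP Update

DiffOP sets $\theta^{(k+1)}=\theta^{(k)}-\eta\hat g_k$. Here $\hat g_k$ averages $L\Psi_{\theta^{(k)}}$ over $N$ fresh trajectories, where
$$\Psi_\theta=\frac1{\sigma^2}\sum_{t}[\nabla_\theta u_t^\star]^{\mathsf T}(u_t-u_t^\star).$$
Let $S(\theta)=\mathbb E_\theta[L\Psi_\theta]$.

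Proposition 2 of Bian, Feng, and Shi identifies $S$ with $\nabla C$, but the two differ. For example, take $T=m=1$, $u^\star=\theta$, and a cost with slope one on a neighborhood of the support. Then $C'=1$, whereas $S=\operatorname{Var}(\xi)/\sigma^2<1$.

**Proposition 1 (Size of the boundary term).** *Under Assumptions 1–3, $\|\nabla C(\theta)-S(\theta)\|\le F$ wherever $C$ is differentiable. Moreover, $S$ is Lipschitz with constant*
$$\Lambda=M_LT\left(\sqrt m\,\beta M_2+M_1^2/\sigma^2+2Tm\beta p_0M_1^2\right).$$

*Proof.* See Appendix A. ∎

### 4.2 Proposed Algorithm

Under Assumptions 1 and 3, $C$ is $L_0$-Lipschitz (Lemma 1) but may have kinks. We call $\bar\theta$ *$\epsilon$-stationary* if
$$\liminf_{\theta\to\bar\theta}\frac{C(\theta)-C(\bar\theta)}{\|\theta-\bar\theta\|}\ge-\sqrt\epsilon .$$
At a point of differentiability, this says that $\|\nabla C(\bar\theta)\|^2\le\epsilon$.

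A *$(\delta,\epsilon)$-solution* is a point within distance $\delta$ of an $\epsilon$-stationary point $\bar\theta$ with $C(\bar\theta)\le C(\theta^{(0)})$.

Our method compares many nearby policies using shared trajectories. Importance sampling from a single policy is insufficient, because its support need not cover the others. We therefore repeatedly deploy the policy with the largest estimated uncovered mass.

**Proposition 2 (Simultaneous policy comparison).** *Suppose Assumptions 1 and 3 hold. Let $\rho\le\rho_0$, and let $\mathcal N\subset\mathbb B(\theta_0,\rho)$ be a finite set containing $\theta_0$. Put*
$$\kappa=4mTbM_1\rho+(\rho/\rho_0)^2,$$
*and let $0<\alpha\le\kappa$. With probability at least $1-\nu$, an on-policy procedure estimates every difference $C(\theta)-C(\theta_0)$, $\theta\in\mathcal N$, to within $4M_L\alpha$. It uses*
$$O\!\left(\frac{\kappa}{\alpha^2}\log^2\frac{2\kappa}{\alpha}\,\log\frac{4|\mathcal N|}{\nu}\right)$$
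*trajectories.*

*Proof.* See Appendix B. ∎

**Algorithm 1 (Search with shrinking radii).** Set $J=\max\{1,\lceil\log_4(\rho_0/\delta)\rceil\}$, $\lambda=\sqrt\epsilon/J$ and $\rho_j=4^{-j}\rho_0$.

The subroutine $\mathrm{Improve}(\theta,\rho,\Phi)$ takes an objective $\Phi$ for which $\Phi-C$ is known. With $\Delta=\lambda\rho/4$, it proceeds as follows.

- Form a $\Delta/(8L_0)$-net of $\mathbb B(\theta,\rho)$ that contains $\theta$.
- Estimate $\Phi(\cdot)-\Phi(\theta)$ on the net by Proposition 2, with $\alpha=\Delta/(16M_L)$.
- Return the estimated minimizer if its estimated decrease is at least $\Delta/2$. Otherwise return $\theta$.

The main procedure has three steps.

1. Starting from $\theta^{(0)}$, repeat $\theta\leftarrow\mathrm{Improve}(\theta,\rho_0,C)$ until $\theta$ stays fixed, making at most $1+16L_0/\lambda$ calls. Call the result $\theta_0$, and set $\Phi_0=C$.
2. For $j=1,\dots,J-1$, set $\Phi_j=\Phi_{j-1}+\lambda\|\cdot-\theta_{j-1}\|$ and $\theta_j=\mathrm{Improve}(\theta_{j-1},\rho_j,\Phi_j)$.
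3. Return $\theta_{J-1}$.

## 5 Non-Asymptotic Complexity Analysis

### 5.1 The Accuracy Floor Under Bounded Sensitivity

The *linear planner* has $d=1$ and $u_t^\star(\theta)=(M_1\theta/\sqrt m)(1,\dots,1)$. It satisfies Assumption 2 with $M_2=0$.

**Theorem 1 (No learner passes the floor).** *Fix $T,m,\sigma,\beta,M_L,M_1$ and $\nu\in(0,1)$.*

*(a) There is a planner with $d=1$, satisfying Assumptions 1 and 2 for some finite $M_2$, with the following property. Take any $n$ and any unrestricted learner that uses $n$ episodes and returns at most $n$ parameters. Then there is a plant with deterministic transitions and costs, satisfying Assumption 3, for which $C$ is smooth and*
$$\mathbb P\big(|C'(\theta)|\ge(1-\nu)F\text{ for every returned }\theta\big)\ge1-\nu .$$

*(b) The linear planner has the same property with $F/2$ in place of $F$.*

*Proof.* We make $C$ nearly a triangle wave, with corners rounded in windows too narrow to locate. See Appendix C.1. ∎

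Theorem 1(b) contradicts Theorem 1 of Bian, Feng, and Shi. Their bound on $\min_k\|\nabla C(\theta^{(k)})\|^2$ is at most $16L_CM_L/K+3\epsilon$. The constant $L_C$ and the batch size depend on the plant only through $M_L$. Take $\nu=1/4$, and choose $K$ and $\epsilon$ so that their bound is below $(3F/8)^2$. The two theorems then assign probability at least $3/4$ to disjoint events.

Their recursion does, however, achieve the best possible worst-case accuracy.

**Theorem 2 (DiffOP approaches the floor).** *Suppose Assumptions 1–3 hold. Run DiffOP for $K$ iterations with batch size $N$ and step size $0<\eta<1/\Lambda$. Independently draw $k$ uniformly from $\{0,\dots,K-1\}$, $s$ uniformly from $[0,1]$, and $\zeta$ uniformly from $\mathbb B(0,\varrho)$, where $\varrho>0$. Then $\hat\theta=\theta^{(k)}-s\eta\hat g_k+\zeta$ satisfies*
$$\mathbb E\|\nabla C(\hat\theta)\|^2\le\frac{2M_L}{\eta K}+\frac{\big(F+\Lambda\varrho+M_LM_1T\beta\sqrt{m/N}\big)^2}{1-\eta^2\Lambda^2}.$$

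*Proof.* The argument uses the Lipschitz continuity of $S$ in place of smoothness of $C$. See Appendix C.2. ∎

The right side can be made arbitrarily close to $F^2$, which matches Theorem 1(a). With $\eta=1/(2\Lambda)$, it is at most $2F^2+\epsilon$ for suitable $K,N=O(1/\epsilon)$ and small $\varrho$.

These results quantify how wide the truncation must be. By Lemma 1(a), every gradient has norm at most $Fe^{\beta^2\sigma^2/2}$. Learning therefore improves on this trivial worst-case guarantee by exactly the factor $e^{-\beta^2\sigma^2/2}$. With the other constants fixed, $F^2\le\epsilon$ requires $\beta^2\sigma^2\ge\log(1/\epsilon)-O(1)$. Widening the truncation to this order restores an $\widetilde O(1/\epsilon)$ iteration bound through Theorem 2.

### 5.2 Sample Complexity Below the Floor

**Theorem 3 (Upper bound).** *Suppose Assumptions 1 and 3 hold, $0<\epsilon\le F^2$ and $\delta>0$. With probability at least $1-\nu$, Algorithm 1 returns a $(\delta,\epsilon)$-solution using*
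$$\widetilde O\!\left(\frac{d\,mTbM_1M_L^2}{\delta\epsilon}+\frac{dL_0^3}{\epsilon^{3/2}}\right)$$
*on-policy trajectories. The notation hides logarithmic factors in $L_0^2/\epsilon$, $\rho_0/\delta$ and $1/\nu$.*

*Proof.* See Appendix D.1. ∎

Assumption 2 is not needed. Thus the theorem covers a strongly convex planner with a fixed closed convex set of admissible inputs, provided the gradient of its objective in the inputs is uniformly Lipschitz in $\theta$. The solution of such a planner is Lipschitz even when its active set changes.

The linear dependence on $d$ is consistent with the exponential lower bound of Kornowski and Shamir (2021). A trajectory can be reweighted to other parameters, so it is not a local oracle.

**Theorem 4 (Lower bound).** *There is an absolute constant $c>0$ such that the following holds. Let $\theta^{(0)}=0$ and $0<\delta\le\rho_0/20$. Consider on-policy learners that use $n$ episodes and return a $(\delta,\epsilon)$-solution with probability at least $3/4$ on every plant satisfying Assumption 3, including plants with random costs.*

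*(a) Suppose $d\ge16\log(4m)$ and $\epsilon\le cF^2/(md)$. There is a planner satisfying Assumptions 1 and 2, with a finite $M_2$ that depends on $\delta$ and the other parameters, for which every such learner has*
$$n\ge c\,\frac{d\,mTbM_1M_L^2}{\delta\epsilon}.$$

*(b) For the linear planner and $\epsilon\le cF^2$, every such learner has*
$$n\ge c\,e^{-\beta^2\sigma^2/2}\,\frac{M_LF}{\delta\epsilon}.$$

*Proof.* See Appendix D.2. ∎

The first term of Theorem 3 dominates when $\delta\le\sqrt\epsilon\,mTbM_1M_L^2/L_0^3$. In this range, and under the conditions of Theorem 4(a), the two bounds agree up to logarithms.

## 6 Conclusion

Truncated exploration imposes the worst-case gradient floor $F$ on every learner, and DiffOP with a randomized output approaches it. Getting near a stationary point remains possible below the floor. We determined the on-policy sample complexity of this task for small $\delta$ and $\epsilon$, with $d\ge16\log(4m)$ and no prescribed bound on $M_2$.

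Three questions remain open. For a prescribed $M_2$, we locate the floor only between $F/2$ and $F$. For a prescribed $M_2$, the optimal dependence on $d$ and $m$ below the floor is also unknown. Finally, Algorithm 1 enumerates nets, and it would be useful to identify planners for which its guarantee can be reached with polynomial computation.

## References

- Ajalloeian, A.; and Stich, S. 2020. On the convergence of SGD with biased gradients. arXiv:2008.00051.
- Allen-Zhu, Z. 2018. How to make the gradients small stochastically. *NeurIPS*.
- Amos, B.; Jimenez, I.; Sacks, J.; Boots, B.; and Kolter, J. Z. 2018. Differentiable MPC for end-to-end planning and control. *NeurIPS*.
- Bian, Y.; Feng, J.; and Shi, Y. 2024. DiffOP: Reinforcement learning of optimization-based control policies via implicit policy gradients. arXiv:2411.07484.
- Borwein, J.; and Preiss, D. 1987. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.* 303.
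- Cesani, L.; Papini, M.; and Restelli, M. 2026. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.
- Ekeland, I. 1974. On the variational principle. *J. Math. Anal. Appl.* 47.
- Foster, D.; Sekhari, A.; Shamir, O.; Srebro, N.; Sridharan, K.; and Woodworth, B. 2019. The complexity of making the gradient small in stochastic convex optimization. *COLT*.
- Freedman, D. 1975. On tail probabilities for martingales. *Ann. Probab.* 3.
- Gros, S.; and Zanon, M. 2020. Data-driven economic NMPC using reinforcement learning. *IEEE Trans. Automat. Control* 65.
- Ibragimov, I.; and Has'minskii, R. 1981. *Statistical Estimation: Asymptotic Theory*. Springer.
- Kornowski, G. 2026. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.
- Kornowski, G.; and Shamir, O. 2021. Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763.
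- Paczolay, G.; Papini, M.; Metelli, A. M.; Harmati, I.; and Restelli, M. 2026. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.
- Ren, X. 2024. Generalizing the generalized likelihood ratio method through a push-out Leibniz integration approach. *Winter Simulation Conference*.
- Xie, T.; Foster, D.; Bai, Y.; Jiang, N.; and Kakade, S. 2023. The role of coverage in online reinforcement learning. *ICLR*.
- Xu, P.; Gao, F.; and Gu, Q. 2020. Sample efficient policy gradient methods with recursive variance reduction. *ICLR*.
- Zhang, J.; Lin, H.; Jegelka, S.; Jadbabaie, A.; and Sra, S. 2020. Complexity of finding stationary points of nonsmooth nonconvex functions. arXiv:2002.04130.
- Zuliani, R.; Balta, E. C.; and Lygeros, J. 2026. Policy optimization with differentiable MPC: Convergence analysis under uncertainty. arXiv:2601.01940.

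## Appendix A. Proof of Proposition 1: Size of the Boundary Term

Let $\mu$ be the measure on trajectories formed from the plant's kernels and Lebesgue measure on the actions. Then $P_\theta$ has the known $\mu$-density
$$w_\theta=\prod_{t,i}p\big(u_{t,i}-u^\star_{t,i}(\theta)\big).$$
Put $A_\theta=\{w_\theta>0\}$. For one noise coordinate $\xi$, let $G(a)=\mathbb P(\xi>r-a)$. Since $\log p$ is $\beta$-Lipschitz on $[-r,r]$, we have $G(a)\le abe^{\beta a}$ for $a\ge0$.

**Lemma 1.** *Suppose Assumptions 1 and 3 hold, and let $s=\|\theta-\theta'\|$.*

*(a) $\int|w_\theta-w_{\theta'}|\,d\mu\le2p_0T\sqrt mM_1s$. Hence $C$ is Lipschitz with constant $M_LM_1T\sqrt m\,p_0\le L_0$.*

*(b) On $A_\theta\cap A_{\theta'}$, we have $|\log(w_{\theta'}/w_\theta)|\le\beta T\sqrt mM_1s$.*

*(c) $P_{\theta'}(A_\theta^c)\le T\sqrt mM_1bs\,e^{\beta M_1s}$.*

*(d) If $\rho\le\rho_0$ and $\mathcal N\subset\mathbb B(\theta,\rho)$ is finite, then*
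$$\int_{A_\theta^c}\max_{\theta'\in\mathcal N}w_{\theta'}\,d\mu\le4mTbM_1\rho .$$

*Proof.* At any history, the two planned actions differ by at most $\sqrt mM_1s$ in $\ell_1$ norm.

Translating $p$ by $a$ changes it by at most $2p_0|a|$ in $L^1$. Replacing the policy one time step at a time gives the first claim of (a). The second follows by integrating $L-M_L/2$ against $w_\theta-w_{\theta'}$.

Part (b) follows from the Lipschitz bound on $\log p$.

For (c), a coordinate shifted by $a$ leaves its original support with conditional probability $G(|a|)$. Sum over coordinates and times.

For (d), let $a=M_1\rho$ and $\bar p(z)=p((|z|-a)_+)$. Every $w_{\theta'}$ is at most $\prod_{t,i}\bar p(u_{t,i}-u_{t,i}^\star(\theta))$. The function $\bar p$ has total mass $1+2ap_0$, and mass at most $2abe^{\beta a}$ outside $[-r,r]$. On $A_\theta^c$, some coordinate lies outside this interval. Integrating successively in time bounds the integral by
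$$2mTab\,e^{\beta a}(1+2ap_0)^{mT-1}\le2e^{1/2}mTab\le 4mTab.\qquad∎$$

*Proof of Proposition 1.* The noise is bounded. Assumptions 1 and 2 therefore give, uniformly on $A_\theta\cap A_{\theta'}$ as $s\to0$,
$$w_{\theta'}/w_\theta=1+\langle\Psi_\theta,\theta'-\theta\rangle+O(s^2).$$
On $A_\theta$ we have $\|\Psi_\theta\|\le B:=T\sqrt m\beta M_1$. Also $P_\theta(A_{\theta'}^c)=O(s)$ by Lemma 1(c). Thus
$$C(\theta')-C(\theta)=\langle S(\theta),\theta'-\theta\rangle+\mathbb E_{\theta'}[L;A_\theta^c]-\mathbb E_\theta[L;A_{\theta'}^c]+O(s^2).$$
Both expectations lie in $[0,Fse^{\beta M_1s}]$. Dividing by $s$ and letting $s\to0$ in each direction proves the first claim.

For the second claim, on $A_\theta\cap A_{\theta'}$ we have
$$\|\Psi_{\theta'}-\Psi_\theta\|\le T\big(\sqrt m\beta M_2+M_1^2/\sigma^2\big)s .$$
Split each density into $\min(w_\theta,w_{\theta'})$ and a remainder. The common part contributes at most $M_L$ times the last bound to $\|S(\theta')-S(\theta)\|$. The remainders contribute at most $M_LB\int|w_\theta-w_{\theta'}|\,d\mu$. Lemma 1(a) now gives the constant $\Lambda$. ∎

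## Appendix B. Proof of Proposition 2: Simultaneous Policy Comparison

We use Freedman's (1975) inequality. If a martingale $(X_k)$ starts at zero, has increments of absolute value at most $R$, and has predictable quadratic variation $\langle X\rangle_k$, then
$$\mathbb P\big(\exists k:\ |X_k|\ge\alpha,\ \langle X\rangle_k\le V\big)\le2\exp\!\left(-\frac{\alpha^2}{2V+2R\alpha/3}\right).$$

**The procedure.** Set
$$I=\lceil\kappa/\alpha\rceil,\qquad N=100\,\kappa\alpha^{-2}(1+\log I)\log(4|\mathcal N|/\nu).$$
Note that $I+1\le3\kappa/\alpha$. Round $j=0,\dots,I$ runs a parameter $\theta_j\in\mathcal N$ for $\lceil N/(j+1)\rceil$ episodes, beginning with the given $\theta_0$.

Let $D_j=A_{\theta_j}\setminus\bigcup_{i<j}A_{\theta_i}$, and define the uncovered mass
$$U_j(\theta)=1-P_\theta(D_0\cup\dots\cup D_j).$$
For $\theta\in\mathcal N$ and $f\in\{1,L/M_L\}$, the learner can evaluate
$$Y_0=f\,(w_\theta/w_{\theta_0}-1),\qquad Y_j=f\,\mathbf 1_{D_j}\,w_\theta/w_{\theta_j}\quad(j\ge1).$$
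Let $Z_j^f(\theta)$ be the sum, over $i\le j$, of the sample mean of $Y_i$ in round $i$. The corresponding sum of conditional means is
$$\mathbb E_\theta[f;D_0\cup\dots\cup D_j]-\mathbb E_{\theta_0}f.\tag{1}$$
For $f=1$, this equals $-U_j(\theta)$. We call the difference between $Z_j^f(\theta)$ and (1) the *error*.

After round $j$, choose $\theta_{j+1}$ to minimize $Z_j^1$ over $\mathcal N$. The final estimate is $M_LZ_I^{L/M_L}(\theta)$.

**Decay of the uncovered mass.** Suppose all errors through round $j$ are at most $\alpha$ in absolute value. For every $i\le j$ and $\theta\in\mathcal N$,
$$P_{\theta_{i+1}}(D_{i+1})=U_i(\theta_{i+1})\ge U_i(\theta)-2\alpha\ge U_j(\theta)-2\alpha .$$
The sets $D_1,D_2,\dots$ are disjoint subsets of $A_{\theta_0}^c$. By Lemma 1(d), the left sides sum to at most $\kappa$. Hence
$$U_j(\theta)\le\frac{\kappa}{j+1}+2\alpha\le\frac{7\kappa}{j+1}.\tag{2}$$

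**Concentration.** By Lemma 1(b), all the likelihood ratios above are at most $e$. Also $|w_\theta/w_{\theta_0}-1|\le\rho/\rho_0$ on $A_\theta\cap A_{\theta_0}$. Together with Lemma 1(c), this gives the conditional moment bounds
$$\mathbb EY_0^2\le\kappa,\qquad\mathbb EY_j^2\le3P_\theta(D_j)=3\big(U_{j-1}(\theta)-U_j(\theta)\big).$$

For each pair $(\theta,f)$, accumulate the centered samples one episode at a time. This gives a martingale that equals the error at the end of each round. Its increments are at most $3(I+1)/N\le9\kappa/(\alpha N)$ in absolute value.

Suppose $j$ is the first round at whose end some error exceeds $\alpha$. Then (2) holds for all earlier rounds. By summation by parts, the predictable variation through round $j$ is at most
$$\frac\kappa N+\frac3N\sum_{i=1}^j(i+1)(U_{i-1}-U_i)\le\frac\kappa N+\frac6N\sum_{i<j}U_i\le\frac{43\kappa(1+\log I)}N .$$
Freedman's inequality and a union bound over the $2|\mathcal N|$ martingales show that such a round exists with probability at most $\nu$.

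Otherwise, the final estimate is within $M_L(\alpha+U_I(\theta))\le4M_L\alpha$ of $C(\theta)-C(\theta_0)$. The number of episodes is at most $N(1+\log(I+1))+I+1$. Since $\alpha\le\kappa\le2$, this has the stated order. ∎

## Appendix C. Proofs for the Accuracy Floor

### C.1 Proof of Theorem 1

Write $y=M_1\theta/\sqrt m$. For each part, we construct plants indexed by a hidden shift $\omega$ and a small width $w$. They satisfy the required gradient bound whenever
$$\operatorname{dist}(y,\omega+\ell\mathbb Z)>w,\tag{3}$$
where $\ell>0$ is fixed. We then show that the learner's outputs satisfy (3) with high probability.

**The planner for (a).** Fix an integer $J$ and a small $\ell<r/2$. Put $a_j=4^{-j}\ell$. The initial state contains a label $j$, uniform on $\{1,\dots,J\}$, which stays fixed during the episode.

Under label $j$, every coordinate of every planned action equals $z_j(y)$. Here $z_j$ is the function $\operatorname{dist}(y-a_j,2\ell\mathbb Z)$, convolved with a smooth symmetric probability density supported on $[-a_j/4,a_j/4]$. It is smooth, periodic and 1-Lipschitz, takes values in $[0,\ell]$, and satisfies $z_j(y+\ell)=\ell-z_j(y)$. Assumptions 1 and 2 hold. The planner does not depend on $\omega$ or $w$.

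**The plants for (a).** Take $\omega\in[a_J/8,a_J/4]$ and $0<w\le a_J/8$. Let
$$I_j=(a_j-\omega,\ \ell-a_j+\omega).$$
Choose a smooth $\phi_j:\mathbb R\to[0,1]$ that equals $\mathbf 1_{I_j}$ at distance more than $w$ from the endpoints of $I_j$. Fix a smooth cutoff $\chi:\mathbb R\to[0,1]$ that equals one on $[0,\ell]$ and is supported in $[-\ell,2\ell]$. Define
$$e_j(u)=\chi(u-r)\phi_j(u-r)+\chi(u+r)\big(1-\phi_j(u+r)\big).$$
The two terms have disjoint supports, so $0\le e_j\le1$.

The plant has a further state variable, with $s_0=1$ and $s_{t+1}=s_t\prod_i(1-e_j(u_{t,i}))$. Its stage cost is $M_L(s_t-s_{t+1})$. Thus $L=M_L(1-s_T)\in[0,M_L]$.

Let $q_j(z)=\mathbb E\,e_j(z+\xi)$. The support of $e_j$ has measure at most $6\ell$, so $q_j=O(\ell)$. For $z\in[0,\ell]$, integration by parts gives
$$q_j'(z)=b\big(e_j(z+r)-e_j(z-r)\big)-\int_{-r}^re_j(z+v)p'(v)\,dv=b\big(2\phi_j(z)-1\big)+O(\ell).$$
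The implied constants do not depend on $J$, $\omega$ or $w$. The expected cost under label $j$ is $M_L\big[1-(1-q_j(z_j(y)))^{mT}\big]$. Hence $C$ is smooth and
$$C'(\theta)=\frac FJ\sum_{j=1}^J\big(2\phi_j(z_j(y))-1\big)z_j'(y)+O(\ell).\tag{4}$$

Suppose $\omega+w<y<\omega+\ell-w$.

- If $y\le a_j/2$, then $z_j=a_j-y$, $z_j'=-1$ and $\phi_j(z_j)=0$.
- If $y>2a_j$, then $z_j=y-a_j$, $z_j'=1$ and $\phi_j(z_j)=1$.

In both cases the $j$th summand of (4) equals one. The intervals $(a_j/2,2a_j]$ are disjoint, so at most one label falls under neither case. Its summand is at least $-1$.

Replacing $y$ by $y+\ell$ reverses these signs, because $I_j$ is symmetric under $z\mapsto\ell-z$. Therefore (3) implies $|C'|\ge(1-2/J)F-O(\ell)$. Choose $J$ large and $\ell$ small so that this is at least $(1-\nu)F$.

**The plants for (b).** Choose $\ell$ so that $2r/\ell$ is an odd integer, and take $\omega\in[0,\ell)$. Let $\phi:\mathbb R\to[0,1]$ be smooth and $2\ell$-periodic. Require it to equal the indicator of $(r+\omega,r+\omega+\ell)+2\ell\mathbb Z$, except within $w$ of the jumps of that indicator.

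The state records the time and the largest action coordinate so far. The only cost is $L=M_L\phi(\max_{t,i}u_{t,i})$, charged at the last step.

The maximum of the $mT$ noise coordinates has a density $f$ that is smooth on $[-r,r]$, with $f(r)=mTb$. Thus $C/M_L=\int_{-r}^r\phi(y+z)f(z)\,dz$ is smooth. Writing $\bar\phi=\phi-1/2$, its derivative in $y$ is
$$f(r)\bar\phi(y+r)-f(-r)\bar\phi(y-r)-\int_{-r}^r\bar\phi(y+z)f'(z)\,dz .$$
The integral is $O(\ell+w/\ell)$ uniformly in $y$ and $\omega$. Indeed, the unsmoothed centered square wave has an antiderivative bounded by $\ell$, and smoothing changes it on a set of measure $O(w/\ell)$.

Under (3), we have $\bar\phi(y-r)=-\bar\phi(y+r)\in\{\pm1/2\}$. Hence $|C'|\ge F/2-O(\ell+w/\ell)$. This is at least $(1-\nu)F/2$ for small $\ell$ and all sufficiently small $w$.

**Hiding the shift.** Draw $\omega$ uniformly from its interval. In either construction, an episode is determined by its initial state, its actions, and at most $2mT$ values of $\phi_j$ or $\phi$. Reveal these values to the learner. Fix the learner's random seed and all initial states.

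First run the learner with the smooth functions replaced by the exact indicators. Every revealed value is now a bit, so at most $2^{2mTn}$ transcripts occur as $\omega$ varies. Across all of them, at most
$$W=(2mT+1)\,n\,2^{2mTn}$$
points are queried or returned. These points do not depend on $w$.

A fixed query lies within $w$ of a jump only for $\omega$ in a set of measure at most $4w$. A fixed output violates (3) only for $\omega$ in a set of measure at most $2w$. Outside a set of measure $4wW$, the smooth run therefore coincides with the indicator run, and all its outputs satisfy (3).

Choose $w$ so that $4wW$ is at most $\nu$ times the length of the interval for $\omega$. Averaging over the seed and initial states gives a single $\omega$ for which all outputs satisfy (3) with probability at least $1-\nu$. ∎

### C.2 Proof of Theorem 2

The function $C$ is Lipschitz and $\hat\theta$ has a density, so $\nabla C(\hat\theta)$ exists almost surely. Put
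$$D_k=F+\Lambda\varrho+\|\hat g_k-S(\theta^{(k)})\|.$$
By Proposition 1 and the Cauchy–Schwarz inequality,
$$\|\nabla C(\hat\theta)-\hat g_k\|^2\le\big(D_k+\eta\Lambda\|\hat g_k\|\big)^2\le\frac{D_k^2}{1-\eta^2\Lambda^2}+\|\hat g_k\|^2 .$$
Expanding the left side gives
$$\|\nabla C(\hat\theta)\|^2\le2\langle\nabla C(\hat\theta),\hat g_k\rangle+\frac{D_k^2}{1-\eta^2\Lambda^2}.\tag{5}$$

The function $\bar C(\theta)=\mathbb E_\zeta C(\theta+\zeta)$ is continuously differentiable, with gradient $\mathbb E_\zeta\nabla C(\theta+\zeta)$. Therefore
$$\mathbb E_{s,\zeta}\langle\nabla C(\hat\theta),\hat g_k\rangle=\frac{\bar C(\theta^{(k)})-\bar C(\theta^{(k+1)})}{\eta}.$$
The average over $k$ telescopes and is at most $M_L/(\eta K)$.

Finally, $\|L\Psi_\theta\|\le M_LB$ gives $\mathbb E\|\hat g_k-S(\theta^{(k)})\|^2\le M_L^2B^2/N$. Take expectations in (5) and apply Minkowski's inequality to $D_k$. ∎

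## Appendix D. Proofs for the Sample Complexity Below the Floor

### D.1 Proof of Theorem 3

Divide the failure probability equally among the at most $J+1+16L_0/\lambda$ calls, and assume that all succeed. Proposition 2 applies, because $\lambda\le F$ implies $\alpha\le\kappa$.

**One call.** Each penalty $\Phi-C$ is $\sqrt\epsilon$-Lipschitz, so $\Phi$ is $2L_0$-Lipschitz. The discretization error and the estimation errors are each at most $\Delta/4$. The output $\theta^+$ therefore satisfies
$$\Phi(\theta^+)\le\min_{\mathbb B(\theta,\rho)}\Phi+\Delta .$$
Moreover, either $\theta^+=\theta$ or $\Phi(\theta^+)\le\Phi(\theta)-\Delta/4$.

Each move in Step 1 thus reduces $C$ by at least $\lambda\rho_0/16$. Since $0\le C\le M_L$, that step reaches a fixed point within its allotted calls.

**Correctness.** Let $\mathbb B_0=\mathbb B(\theta_0,\rho_0)$, and define $\Phi_J$ by the formula in Step 2. We prove by induction that, for $0\le j<J$,
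$$\Phi_j(\theta_j)\le\min_{\mathbb B_0}\Phi_j+\lambda\rho_{j+1}.\tag{6}$$
The last call of Step 1 gives the case $j=0$. Since $\sum_{j\ge1}\rho_j=\rho_0/3$, all balls $\mathbb B(\theta_{j-1},\rho_j)$ lie in the interior of $\mathbb B_0$.

Suppose (6) holds for $j-1$, where $1\le j\le J$. If $\bar\theta$ minimizes $\Phi_j$ on $\mathbb B_0$, then
$$\Phi_{j-1}(\bar\theta)+\lambda\|\bar\theta-\theta_{j-1}\|\le\Phi_{j-1}(\theta_{j-1})\le\Phi_{j-1}(\bar\theta)+\lambda\rho_j .$$
Hence $\bar\theta\in\mathbb B(\theta_{j-1},\rho_j)$. For $j<J$, the guarantee for one call now gives (6).

For $j=J$, we obtain an interior minimizer $\bar\theta$ of $\Phi_J$ within $\rho_J\le\delta$ of the output. The penalty $\Phi_J-C$ is $\sqrt\epsilon$-Lipschitz, so $\bar\theta$ is $\epsilon$-stationary for $C$. Also,
$$C(\bar\theta)\le\Phi_J(\bar\theta)\le\Phi_{J-1}(\theta_{J-1})\le\dots\le C(\theta_0)\le C(\theta^{(0)}).$$

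**Number of trajectories.** The nets can be chosen with $\log|\mathcal N|=O(d\log(2L_0/\lambda))$. A call at radius $\rho$ then costs
$$\widetilde O\!\left(\frac d\epsilon\left(\frac{mTbM_1M_L^2}{\rho}+L_0^2\right)\right).$$
At $\rho=\rho_0$, this is $\widetilde O(dL_0^2/\epsilon)$, and Step 1 makes $\widetilde O(L_0/\sqrt\epsilon)$ calls. Step 2 makes fewer than $J$ calls, each with $\rho>\delta$. Summing proves the bound. ∎

### D.2 Proof of Theorem 4

For part (a), we first construct exponentially many objectives whose solutions are separated. We then realize them with one planner and plants that are hard to distinguish.

**Directions.** Choose $V\subset\{\pm d^{-1/2}\}^d$ with pairwise distances at least one and $|V|\ge e^{d/8}$. A greedy choice works, since by Hoeffding's inequality a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube.

Put $D=20\delta$, $D_0=D/(md)$, and
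$$\mathcal K_v=\{\theta:\langle v,\theta\rangle>0.9\|\theta\|\}.$$
Unit vectors in different cones are at distance at least $1-2\sqrt{0.2}>0.1$. The cones are therefore disjoint, and points of norm at least $D$ in different cones are more than $2\delta$ apart.

**Objectives.** Fix a smooth $q:[-1,1]\to[0,2]$ with $q=0$ on $[-1,0.9]$, $q'>0$ on $(0.9,1]$, and $q(1)=2$. On $[0,1]\times[-1,1]$, define
$$Q(y,z)=y(1-q(z))-(1-y)z .$$
At $z=\pm1$ we have $|Q|=1$. The derivative $\partial_zQ$ vanishes only if $y=1$ and $z\le0.9$, where $Q=1$. By compactness, there is an absolute constant $c_0\in(0,1/2]$ with
$$Q^2+(1-z^2)(\partial_zQ)^2\ge4c_0^2.\tag{7}$$

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near zero, equals one on $[D_0,\infty)$, and satisfies $|s\chi'(s)|\le c_0/2$. A sufficiently slow transition in $\log s$ has these properties. For $a>0$, let $g_a$ be smooth, nondecreasing and 1-Lipschitz, with $g_a(s)=s$ on $[0,a]$ and $g_a$ constant on $[2a,\infty)$.

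Write $s=\|\theta\|$. For a radius $R\ge D$ chosen below, define
$$\psi_0=\chi(s)g_R(s),\qquad\psi_v=\chi(s)g_D(s)\,q(\langle v,\theta\rangle/s),\qquad\psi^i=D_0+(1-\chi(s))\theta_i .$$
These functions are smooth, with bounded second derivatives. They take values in $[0,2R]$, $[0,4D]$ and $[0,2D_0]$, respectively. Their gradients are bounded by an absolute constant $c_1\ge1$. Each $\psi_v$ vanishes outside $\mathcal K_v$. Set
$$f_v=\psi_0-\psi_v-(1-\chi(s))\langle v,\theta\rangle,$$
so that $f_v(0)=0$.

**Lemma 2.** *If $f_v(\theta)\le0$ and $\|\nabla f_v(\theta)\|<c_0$, then $\theta\in\mathcal K_v$ and $\|\theta\|>D$.*

*Proof.* At the origin, $\nabla f_v=-v$.

For $0<s\le D$, we have $f_v=sQ(\chi(s),z)$ with $z=\langle v,\theta\rangle/s$. With the first argument of $Q$ held fixed, the gradient is
$$Q\,\theta/s+\partial_zQ\,(v-z\theta/s).$$
Its norm is at least $2c_0$ by (7). Differentiating $\chi$ adds a vector of norm $|s\chi'(s)|\,|1-q(z)+z|\le c_0$. Thus $\|\nabla f_v\|\ge c_0$.

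For $s>D$ and $\theta\notin\mathcal K_v$, we have $f_v=g_R(s)>0$. ∎

**Encoding a function in an overshoot probability.** Let $E$ be the set of the $2m$ signed coordinate vectors. For $e\in E$, let $O_e$ be the indicator that $\langle u_t,e\rangle>r$ for some $t$.

Suppose the planned action is $ae$ at every step, with $0\le a<2r$. Then $O_{e'}=0$ almost surely for every $e'\ne e$, and
$$\mathbb EO_e=\Gamma(a):=1-(1-G(a))^T .$$
Since $p\ge b$ on its support, $\Gamma'\ge Tb(1-\Gamma)$. Hence $\Gamma^{-1}$ is smooth on $[0,1/2]$, with derivative at most $2/(Tb)$.

Put $\gamma=TbM_1/(2c_1)$ and $R=1/(8\gamma)$. Then $R\ge\rho_0\ge D$, and $0\le\gamma\psi\le1/2$ for each function $\psi$ above. The amplitude
$$a[\psi](\theta)=\Gamma^{-1}(\gamma\psi(\theta))$$
is smooth and $M_1$-Lipschitz, with bounded second derivatives. It produces an overshoot with probability exactly $\gamma\psi(\theta)$.

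**The planner and the plants.** Fix $e\in E$, and put $\alpha=6\sqrt\epsilon/(c_0M_L\gamma)$. For small enough $c$, the condition on $\epsilon$ gives $\alpha\sqrt d\le1/4$.

The initial state has one of three equally likely types and carries the label shown below. Later states retain the type and label, and record the time and the overshoots so far. Plant $v$ charges a final cost in $\{0,M_L\}$, with the conditional probability in the last column.

| Type | Label | Planned action at every step | Probability of cost $M_L$ |
|---|---|---|---|
| I | none | $a[\psi_0]\,e$ | $\frac12+\alpha O_e$ |
| II | $(e_{v'})_{v'\in V}$, independent and uniform on $E$ | $\sum_{v'}a[\psi_{v'}]\,e_{v'}$ | $\frac12-\alpha(O_{e_v}-O_{-e_v})$ |
| III | $i$, uniform on $\{1,\dots,d\}$ | $a[\psi^i]\,e$ | $\frac12-\alpha d\,v_iO_e$ |

The planner does not depend on $v$. The terms of the type II sum have disjoint supports, so Assumptions 1 and 2 hold.

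Under type II, the mean of $O_{e_v}-O_{-e_v}$ is $\gamma\psi_v(\theta)$. Indeed, in another cone $\mathcal K_{v'}$, the events $e_{v'}=e_v$ and $e_{v'}=-e_v$ are equally likely and their contributions cancel. Averaging over the three types gives
$$C_v=\text{constant}+\tfrac13M_L\alpha\gamma f_v .$$
An $\epsilon$-stationary point has $\|\nabla f_v\|\le c_0/2$. By Lemma 2, every $(\delta,\epsilon)$-solution lies in the set $\mathcal S_v$ of points within $\delta$ of $\mathcal K_v\cap\{\|\theta\|\ge D\}$. The sets $\mathcal S_v$ are disjoint.

**Information per episode.** Define a reference plant by replacing the probabilities for types II and III by $1/2$. We use the bound
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+x)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le4x^2 .$$

Under type II, an overshoot in direction $\pm e_v$ has probability at most $4\gamma D$. If $\theta\notin\mathcal K_v$, this improves to $4\gamma D/m$. Under type III, an overshoot has probability at most $2\gamma D_0$ and shifts the cost probability by $\alpha\sqrt d$.

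The divergence of one episode of plant $v$ from the reference is therefore at most
$$k:=8\gamma D\alpha^2/m$$
when $\theta\notin\mathcal K_v$, and at most $mk$ when $\theta\in\mathcal K_v$.

**Adaptive learners.** Let $\mathcal E_v$ be the event that the output lies in $\mathcal S_v$ or that more than $n/m$ episodes use a parameter in $\mathcal K_v$. Any run belongs to at most $m$ of these events. For some $v$, therefore,
$$\mathbb P_{\rm ref}(\mathcal E_v)\le me^{-d/8}\le\tfrac14e^{-d/16}.$$

Consider an auxiliary environment that behaves as plant $v$, with one exception. After $\lfloor n/m\rfloor$ episodes with parameters in $\mathcal K_v$, it answers further episodes in that cone using the reference plant. The exception takes effect only once $\mathcal E_v$ has occurred. Thus $\mathcal E_v$ has the same probability as under plant $v$, which is at least $1/2$.

By the chain rule, the divergence of the auxiliary run from the reference run is at most $nk+(n/m)mk=2nk$. Data processing gives
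$$2nk\ge\tfrac12\log\frac1{\mathbb P_{\rm ref}(\mathcal E_v)}-\log2\ge\frac d{32}.$$
Hence $n\ge dm/(512\gamma D\alpha^2)$. Substituting $\gamma$, $D$ and $\alpha$ proves (a).

**Proof of (b).** Put $a=M_1/\sqrt m$ and $\alpha=4\sqrt\epsilon/F$. For small enough $c$, we have $\alpha\le1/4$.

For $\omega\in\{-2\delta,2\delta\}$, plant $\omega$ charges a final cost in $\{0,M_L\}$. The probability of $M_L$ is $1/2+\alpha$ if some action coordinate leaves $[a\omega-r,a\omega+r]$, and $1/2$ otherwise. Then
$$C_\omega(\theta)=M_L\left[\tfrac12+\alpha\Big(1-\big(1-G(a|\theta-\omega|)\big)^{mT}\Big)\right].$$

The bound on $\delta$ gives $mTG(2a\delta)\le2mTa\delta p_0\le1/2$. Hence $C_\omega(\theta)\le C_\omega(0)$ exactly when $|\theta-\omega|\le2\delta$. On this interval, $|C_\omega'|\ge\alpha F/2=2\sqrt\epsilon$ except at $\omega$. Every solution thus lies within $\delta$ of $\omega$ and identifies the plant.

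For any $\theta$, the two cost probabilities differ only if some action coordinate lies in the symmetric difference of the two intervals. This has probability at most $8mTa\delta p_0$. On that event, the divergence between the cost distributions is at most $6\alpha^2$.

Success with probability $3/4$ on both plants requires total variation at least $1/2$ between the runs. Pinsker's inequality then gives
$$48\,n\,\alpha^2mTa\delta p_0\ge\tfrac12 .$$
Substituting $\alpha$, $F=M_LmTab$ and $b/p_0=e^{-\beta^2\sigma^2/2}$ proves (b). ∎
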